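# Work Capacity of Autonomous Maxwellian Ratchets with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information processing Second Law bounds a ratchet's work by the entropy rate it adds to a tape, provided the ratchet has finitely many states. We determine what ratchets can do without that proviso. Our ratchets are discrete-time and detailed-balanced, with energy bounded below. They keep their memory on an infinite graph of finite growth rate $\gamma$, crossing at most one edge per symbol. For a class of memories that includes counters, stacks, Turing tapes, and all infinite Cayley graphs, we prove that only $\gamma$ matters. On every stationary input, the attainable pairs of work and output entropy rate are exactly those of finite ratchets burning a chemical fuel of potential $\gamma k_BT$. For these memories and every input generated by an irreducible hidden Markov model, we then find the supremal work. It is the value of a concave program over mixed states, computable to any accuracy when the model is rational and $\gamma$ is computable. At $\gamma=0$ this gives the work capacity of ordinary finite ratchets on a correlated tape. Finally, for bounded-degree memories that cannot be initialized, an expansion rate replaces the growth rate. A Demon can then draw work from a fair-coin tape, uniformly over its starting configurations, if and only if its memory is nonamenable.

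**Keywords:** Maxwell's Demon, detailed balance, work capacity, mixed states, growth rate, amenability

## I. Introduction

The accepted account of why Maxwell's Demon fails turns on its memory. Exploiting a fluctuation leaves a record. A finite memory eventually fills with records, and clearing it returns the extracted work to the bath [1–3]. This account says little about a Demon whose memory never fills. Yet counters, stacks, and Turing tapes, the standard memories of computation theory, are all of that kind.

Autonomous ratchets make the question precise. Following Mandal and Jarzynski [4], one lets a device interact with successive tape symbols through a fixed, thermally driven dynamic. Boyd, Mandal, and Crutchfield [5] proved that its work per symbol obeys

$$\langle W\rangle\le h'_\mu-h_\mu , \tag{1}$$

where $h_\mu$ and $h'_\mu$ are the input and output entropy rates. (Throughout, energy is in units of $k_BT$ and entropy is in nats.) Their one structural assumption is that the ratchet has finitely many states.

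Their sequels exposed two gaps. First, infinite-state ratchets can violate Eq. (1). Bounds accounting for such memory were left open, and with them the thermodynamics of ratchets capable of universal computation [6]. Second, even the best finite ratchets generally fall short of Eq. (1). Memory does not help on uncorrelated binary input [6], but how best to exploit a correlated input was also left open [7].

Later work has taken three main directions: (i) sharpening, evaluating, and extending the entropy bounds [8–10]; (ii) approaching them with additional resources, such as externally timed control [11, 12] or access to segments of tape [13]; and (iii) examining the further losses incurred by rate-equation dynamics [14]. To our knowledge, none of it determines the most work that one autonomous ratchet, finite or infinite, can extract from a general correlated tape.

The following treats both gaps with one construction, a detailed-balanced mechanism that resets a large memory at Landauer's cost up to a logarithmic overhead. It needs no clock and works on every stationary input. With it we show that a broad class of infinite memories, which we call regular, are equivalent to chemical fuels. The same mechanism turns abstract transducers into physical ratchets, and this yields the exact work capacity of any irreducible hidden Markov input. All results concern the discrete-time model of Ref. [5], with energies bounded below.

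## II. Information Ratchets with Unbounded Memory

The input $Y_0Y_1\ldots$ is a stationary process over an alphabet $\mathcal Y$ of size $k\ge2$. We write $Y_{a:b}=Y_a\ldots Y_{b-1}$. At step $t$ the ratchet state and the current symbol make a joint transition $(X_t,Y_t)\to(X_{t+1},Y'_t)$. The transition probabilities are fixed and obey detailed balance for a real-valued energy $E$:

$$M_{z\to z'}\,e^{-E(z)}=M_{z'\to z}\,e^{-E(z')} . \tag{2}$$

The tape then advances, replacing $Y'_t$ by $Y_{t+1}$. As in Ref. [7], heat is absorbed during interactions and work is delivered during replacements:

$$\begin{aligned}
Q_L&=\sum_{t<L}\langle E(X_{t+1},Y'_t)-E(X_t,Y_t)\rangle ,\\
W_L&=\sum_{t<L}\langle E(X_{t+1},Y'_t)-E(X_{t+1},Y_{t+1})\rangle .
\end{aligned} \tag{3}$$

We require $E$ to be bounded below, so that the ratchet conceals no inexhaustible battery. Then $W_L\le Q_L+O(1)$.

A *memory* is an infinite, connected, locally finite graph $\Gamma$ with a blank configuration $o$. Let $|v|$ be the distance from $o$ to $v$, and let $V(r)$ count the vertices with $|v|\le r$. We assume that the *growth rate*

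$$\gamma=\limsup_{r\to\infty}\frac{\ln V(r)}{r} \tag{4}$$

is finite. A *ratchet on* $\Gamma$ has states $(v,c)$, with $v\in\Gamma$ and $c$ in a finite control set $\mathcal C$ of the designer's choosing. It starts in a fixed state with $v=o$ and crosses at most one edge per step. Its energies and transition probabilities may depend arbitrarily on $v$.

We call $\Gamma$ *regular* if it has a subtree rooted at $o$, with positive vertex weights $\theta$, such that

$$\theta(o)=1,\qquad \theta(v)=\sum_{v'\text{ child of }v}\theta(v'),\qquad \theta(v)\le \text{const}\cdot e^{-\gamma\,\mathrm{depth}(v)} . \tag{5}$$

The following memories are regular:

- Every memory with $\gamma=0$, such as a finite set of counters. Take a single ray with $\theta=1$.
- A binary stack. Here $\gamma=\ln2$ and $\theta(v)=2^{-|v|}$.
- Every Cayley graph of an infinite, finitely generated group (Appendix E).

The last class includes a binary work tape whose head crosses one cell per step and may rewrite it. This is a Cayley graph of the lamplighter group, with $\gamma=\ln 2$.

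We compare these ratchets with finite ones that burn fuel. A *move* $\omega=(x,y;x',y';\delta)$ takes $(x,y)$ to $(x',y')$ and consumes $\delta\in\{-1,0,1\}$ fuel molecules. Its reverse is $\omega^\dagger=(x',y';x,y;-\delta)$. The *null move* changes nothing and has $\delta=0$.

A *transducer* $K$ has a start state and assigns probabilities $K(\omega)$ to the moves leaving each $(x,y)$. It is *reciprocal* if $K(\omega)>0$ implies $K(\omega^\dagger)>0$. The *gain* of a move is the fuel energy plus the heat that local detailed balance assigns to it:

$$g(\omega)=\gamma\delta+\ln\frac{K(\omega^\dagger)}{K(\omega)} . \tag{6}$$

A *fueled ratchet* is a finite reciprocal transducer with an energy function satisfying $g(\omega)=E(x',y')-E(x,y)$ on every possible move. Its work is defined as in Eq. (3) and equals its total mean gain up to $O(1)$. At $\gamma=0$, summing over $\delta$ recovers exactly the finite ratchets of Ref. [5].

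Fix the input. A pair $(h',w)$ is *attainable* by a class of ratchets if, for every $\epsilon>0$, some member has

$$\liminf_L \frac{W_L}{L}\ge w-\epsilon \qquad\text{and}\qquad \limsup_L\left|\frac{H[Y'_{0:L}]}{L}-h'\right|\le\epsilon .$$

Let $\mathcal A(\Gamma)$ be the attainable set for ratchets on $\Gamma$, and $\mathcal F(\gamma)$ that for fueled ratchets. Our first main result identifies the two.

**Theorem 1.** *For every stationary input and every memory $\Gamma$ of growth rate $\gamma$, we have $\mathcal A(\Gamma)\subseteq\mathcal F(\gamma)$. If $\Gamma$ is regular, then*

$$\mathcal A(\Gamma)=\mathcal F(\gamma). \tag{7}$$

## III. Energetics and Dynamics

We first show that a regular memory can stand in for fuel. The mechanism is the entropic force that drives disordered copolymer growth [15]. Its description by flows on trees is due to Lyons [16].

Take the tree of Eq. (5) and give each vertex a height $j$ equal to its depth. Extend the tree below $o$ by a chain of heights $-1,-2,\ldots$, with $\theta=1$. Place this chain along a ray of $\Gamma$, marking it with a control bit. Every position now has exactly one parent.

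Given a fueled ratchet, accompany each move by a change of position. Stay put if $\delta=0$, and go to the parent if $\delta=-1$. If $\delta=1$, go to the child $v'$ with probability $\theta(v')/\theta(v)$. Add to the energy the potential

$$\varphi(v)=-\ln\theta(v)-\gamma j(v), \tag{8}$$

which is bounded below by Eq. (5). For a move with $\delta=1$, the ratio of reverse to forward probability is

$$e^{\Delta E-\gamma}\,\frac{\theta(v)}{\theta(v')}=e^{\Delta E+\Delta\varphi}.$$

Thus Eq. (2) holds with no fuel. The output process is unchanged. So is the work, since $\varphi$ does not depend on the symbol. This proves $\mathcal F(\gamma)\subseteq\mathcal A(\Gamma)$.

The opposite inclusion is harder, since an arbitrary infinite ratchet must be made finite. After $L$ steps its state $X_L=(v_L,c_L)$ satisfies

$$H[X_L]\le\ln|\mathcal C|+\ln(L+1)+\langle\ln V(|v_L|)\rangle\le\gamma\langle|v_L|\rangle+o(L). \tag{9}$$

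So, if one molecule is burned per net outward step, the fuel covers the Landauer cost of an occasional reset. The difficulty is that an autonomous ratchet has no quasistatic protocol with which to achieve that cost. The reset also closes cycles of states, around which detailed balance must hold.

Appendix A resolves both problems. The finite ratchet stores its gains in a battery. At a random time it erases its memory in one transition, drawing from the battery the code length of the erased state, as in Zurek's accounting [18]. It then writes random symbols until one differs from the next input. That replacement exchanges the battery's balance with the work reservoir and allows a restart. A run of mean length $N$ loses only $O(\ln N)$ beyond the Landauer cost.

This also addresses the design problem in Appendix B of Ref. [5], that of assigning energies to an abstract transducer. A finite reciprocal transducer need not admit any energy function. Nonetheless, its output entropy rate and mean gain, when they exist, form a pair in $\mathcal F(\gamma)$.

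## IV. Information

Now let an irreducible hidden Markov model (HMM) generate the input. It has $d$ states, symbol-labeled matrices $T^{(y)}$, and stationary distribution $\pi$. Its state at time $t$ is $S_t$.

We describe a ratchet state by what it reveals about $S_t$. This is a mixed state in Blackwell's sense [19], except that it is conditioned on the ratchet's state instead of the whole past. For a nonnegative row vector $\beta$ with entry sum $|\beta|\le1$, put $p_\beta(y)=|\beta T^{(y)}|$.

A *scheme* consists of a probability distribution $\rho$ on finitely many such vectors, together with weights $G(\omega)\ge0$ on the moves $\omega=(\beta,y;\beta',y';\delta)$. For each $y$, the weights leaving $(\beta,y)$ must sum to $\rho(\beta)$. Thus $G/\rho$ gives a transducer's transition probabilities. The scheme's *defect* is

$$D=\sum_\beta\rho(\beta)(1-|\beta|)+\sum_{\beta'}\Big\|\rho(\beta')\beta'-\sum_{\omega\text{ into }\beta'}G(\omega)\,\beta T^{(y)}\Big\|_1 . \tag{10}$$

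Zero defect means that each vector is the correct stationary posterior for the state it labels. The scheme's *value* is

$$\Phi_\gamma(G)=\sum_\omega p_\beta(y)\,G(\omega)\left[\gamma\delta+\ln\frac{G(\omega^\dagger)}{G(\omega)}\right], \tag{11}$$

where terms with $p_\beta(y)G(\omega)=0$ vanish. Define the *work capacity*

$$C(\gamma)=\sup\{\Phi_\gamma(G): D=0\}. \tag{12}$$

The objective is concave and the constraints are linear. For a finite-dimensional version, let $C_m(\gamma)$ be the maximum of $\Phi_\gamma$ over schemes whose vectors have entries in $\{0,1/m,\ldots,1\}$ and whose defect is at most $4d/m$. Appendix C establishes our second main result.

**Theorem 2.** *Let an irreducible $d$-state HMM generate the input, and let $\gamma\ge0$.*

1. *Every ratchet on a memory of growth rate $\gamma$ has $\limsup_L W_L/L\le C(\gamma)$.*
2. *The supremum of $\liminf_L W_L/L$ equals $C(\gamma)$, both over fueled ratchets and over ratchets on any one regular memory of growth rate $\gamma$. In particular, $C(0)$ is the supremal work of finite detailed-balanced ratchets.*
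3. *The capacity satisfies*
$$C(\gamma)=\inf_{m\ge1}\left[C_m(\gamma)+\frac{(\gamma+k)d}{m}\right]. \tag{13}$$
*Given a rational HMM and a computable $\gamma$, it can be computed to any prescribed accuracy.*

Each term in Eq. (13) is a finite concave program that bounds all ratchets at once. Unlike Eq. (1), this family of bounds is tight for every such input.

## V. Thermodynamic Functionality

We can now say which memories respect the Second Law. The upper bound is elementary. Let $q$ be the heat absorbed along a trajectory of length $L$. By Eq. (2), the factor $e^q$ converts its transition probabilities into those of the reversed trajectory. Summing over reversed trajectories gives

$$\left\langle e^{q}\,\frac{\Pr(X_L,Y'_{0:L})}{\Pr(Y_{0:L})}\right\rangle\le1 .$$

Jensen's inequality yields $Q_L\le H[X_L,Y'_{0:L}]-H[Y_{0:L}]$. With Eq. (9), every attainable pair obeys

$$w\le h'-h_\mu+\gamma . \tag{14}$$

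On a regular memory the added term cannot be reduced. Consider the one-state fueled ratchet that always turns $0$ into $1$ while burning a molecule, and always reverses this on reading $1$. On the all-$0$ tape it has $w=\gamma$ and $h'=h_\mu=0$. Theorem 1 transfers it to the memory. Violations of Eq. (1) by an infinite ratchet were first exhibited in Ref. [6].

Hence *Eq. (1) holds for all inputs and all ratchets on a regular memory if and only if the memory grows subexponentially.* In that case Theorem 1 says more: every attainable pair is already attainable with finitely many states. Two counters are enough memory for universal computation [21], but they enlarge neither the engine regime nor the eraser regime.

For uncorrelated input with symbol distribution $p$, there is only one normalized mixed state. Equation (12) becomes

$$C(\gamma)=\max_K\sum_{y,y',\delta}p(y)K(y',\delta|y)\left[\gamma\delta+\ln\frac{K(y,-\delta|y')}{K(y',\delta|y)}\right]. \tag{15}$$

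Take $p$ uniform, so that Eq. (1) permits no work, and let $a_\pm=\Pr(\delta=\pm1)$. The log-sum inequality bounds the objective by $(a_+-a_-)[\gamma-\ln(a_+/a_-)]$. A transducer that ignores the symbol and leaves it unchanged achieves this bound. By homogeneity we may take $a_++a_-=1$, so

$$C_{\rm fair}(\gamma)=\max_{0\le\nu<1}\ \nu\left[\gamma-\ln\frac{1+\nu}{1-\nu}\right]. \tag{16}$$

The Demon fills its memory at speed $\nu$ and pays the cost familiar from thermodynamic speed limits [22]. For small $\gamma$ it obtains about $\gamma^2/8$, far less than Eq. (14) allows. Since $C_{\rm fair}$ is strictly increasing, two regular memories have the same attainable sets on all inputs exactly when their growth rates agree.

On the all-$0$ binary tape, let $a$ be the probability of writing $1$. Moves that write $1$ contribute at best $a(\gamma-\ln a)$, and the others at best $(1-a)C_{\rm fair}(\gamma)$. Both values are attained, and the capacity is the maximum of their sum over $a$. This is $1/e$ at $\gamma=0$ and about $0.753$ at $\gamma=\ln2$.

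So far the Demon has been handed a blank memory. Suppose instead that it must work from any configuration. It starts at $(v,c_0)$ with $v$ arbitrary, and we require these starting states to have uniformly bounded energy. Write $W_L(v)$ for its work. For a finite nonempty vertex set $F$, let $F^r$ be its $r$-neighborhood. Define the *expansion rate*

$$\gamma_*=\lim_{r\to\infty}\frac{\ln\xi(r)}{r},\qquad \xi(r)=\inf_F\frac{|F^r|}{|F|}. \tag{17}$$

The graph is *nonamenable* if $\xi(1)>1$. Appendix D proves the following, with no regularity assumption.

**Theorem 3.** *For every bounded-degree memory and every irreducible HMM input,*

$$\sup_{\rm ratchets}\ \liminf_{L\to\infty}\ \inf_v\frac{W_L(v)}{L}=C(\gamma_*). \tag{18}$$

*On a fair-coin tape this is positive if and only if the memory is nonamenable.*

The standard memories compare as follows on a fair-coin tape.

| Memory | $\gamma$ | $\gamma_*$ | Capacity from a blank start | Capacity guaranteed from all starts |
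|---|---|---|---|---|
| Finitely many counters | $0$ | $0$ | $0$ | $0$ |
| Binary work tape | $\ln2$ | $0$ | $\approx0.059$ | $0$ |
| Binary stack | $\ln2$ | $\ln2$ | $\approx0.059$ | $\approx0.059$ |

The work tape has $\gamma_*=0$ because the lamplighter group is solvable and hence amenable. For the stack, distinct configurations have disjoint sets of $2^r$ descendants after $r$ pushes.

## Conclusion

A regular infinite memory affects a ratchet's attainable work and output entropy rate through one number, its growth rate, which acts as a chemical potential. For irreducible hidden Markov inputs, Eq. (12) gives the resulting work capacity. It includes finite ratchets as the case of zero growth.

The results have three limits. The ratchets we construct need not arise from a rate equation, a further restriction known to reduce performance [14]. Their state counts and energy ranges grow as capacity is approached, and we give no useful running-time bound for computing the capacity. And for irregular memories started blank, we prove that growth bounds performance, but not that it determines it.

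## Appendix A: Designing the Reset

Fix the stationary input and $\gamma\ge0$. Let $N$ be a large integer and put $\eta=N^{-10}$. Let $K$ be a transducer, not necessarily reciprocal, with $n\le e^{N^3}$ states and start state $u_0$.

A *padding* is a function $\lambda(\omega)=\lambda(\omega^\dagger)\ge0$ that is positive wherever $K$ is, and that sums to at most $\eta$ over the moves leaving any joint state. On its support define

$$g_\lambda(\omega)=\gamma\delta+\ln\frac{K(\omega^\dagger)+\lambda(\omega)}{K(\omega)+\lambda(\omega)} .$$

Run $K$ on the input. Let $U_t$ be its states, $\omega_t$ its moves, and $H_K(t)$ the entropy of its first $t$ outputs. Let $R$ be an independent geometric variable on $\{0,1,\ldots\}$ with mean $N$, and put

$$J=\Big\langle\sum_{t<R}g_\lambda(\omega_t)\Big\rangle-H[U_R].$$

**Lemma.** *If $|g_\lambda|\le N^3$, there is a fueled ratchet with*

$$\liminf_L\frac{W_L}{L}\ge\frac{J-O(\ln N)}{N+\kappa},\qquad\kappa=2+\frac1{k-1}. \tag{A1}$$

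*Every limit point of its $H[Y'_{0:L}]/L$ equals $\langle H_K(R)\rangle/N+o(1)$. The error terms refer to $N\to\infty$ and are uniform in $K$ and $\lambda$.*

*States and energies.* Round $g_\lambda$ toward zero to a multiple $\bar g$ of $\eta$, so that $\bar g(\omega^\dagger)=-\bar g(\omega)$. Define a code length $\ell(u)$ by rounding

$$-\ln\left[\tfrac12\Pr(U_R=u)+\tfrac1{2n}\right]$$

up to a multiple of $\eta$. Then

$$\sum_ue^{-\ell(u)}\le1,\qquad 0\le\ell\le N^3+1,\qquad\langle\ell(U_R)\rangle\le H[U_R]+1 .$$

Set $\Lambda=26\ln N$ and $r=1/(N+1)$. There are two kinds of state.

- *Running states* $(u,b)$ have a battery level $b\in\eta\mathbb Z$ with $|b|\le N^5$. Their energy is $b$, whatever the symbol.
- *Waiting states* $[j,a]$ have $j\in\eta\mathbb Z$ with $|j|\le2N^5$, and $a\in\mathcal Y$. Their energy is $j-\Lambda$ when the symbol is $a$, and $\Lambda$ otherwise.

*Moves.* Assign the following weights. Only the first kind of move uses fuel.

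1. *Run.* For each $\omega=(u,y;u',y';\delta)$ with $\lambda(\omega)>0$, the move from $((u,b),y)$ to $((u',b+\bar g(\omega)),y')$ with label $\delta$ has weight
$$(1-r)\,[K(\omega)+\lambda(\omega)]\,e^{[g_\lambda(\omega)-\bar g(\omega)]/2}.$$
Omit it if the battery would leave its range.
2. *Erase.* For each $a$, the move from $((u,b),y)$ to $([b-\ell(u),a],a)$ has weight $r/k$. Its reverse has weight $(r/k)e^{-\ell(u)-\Lambda}$.
3. *Wait.* For each $a'$, the move from $([j,a],a)$ to $([j,a'],a')$ has weight $1/k$.
4. *Restart.* For $y\ne a$, the move from $([j,a],y)$ to $((u_0,0),y)$ has weight $1$. Its reverse has weight $e^{-\Lambda}$.

In every case the ratio of reverse to forward weight is $e^{\Delta E-\gamma\delta}$.

From any joint state, the reverse erasures have total weight at most $e^{-\Lambda}$. The reverse restarts have total weight at most $5kN^{15}e^{-\Lambda}=O(\eta)$. So the weights leaving each joint state sum to at most $1+c\eta$, for a constant $c$. Divide all weights by $1+c\eta$ and give the remaining probability to the null move. The result is a fueled ratchet, whose moves have $|\Delta E|\le2N^3$.

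*Comparison with an ideal machine.* Define an ideal machine on the same states. It uses run probabilities $(1-r)K(\omega)$ and makes a null move when the battery blocks a run move. It uses the forward weights in items 2–4 as probabilities, and it never reverses an erasure or a restart. From every joint state, its move distribution is within $O(\eta)$ of the ratchet's in total variation.

Fix any input sequence. From any state, the ideal machine is at $(u_0,0)$ three steps later with probability at least $\alpha=r/(2k)$. Depending on its initial joint state, it can follow erase–wait–restart, wait–wait–restart, or restart–erase–restart.

Couple the two machines in blocks of three steps. If their states agree at a block's start, their moves can be made to agree throughout it with probability $1-O(\eta)$. Otherwise, their states can be made to agree at its end with probability at least $\alpha-O(\eta)$. The disagreement probability at block boundaries therefore obeys

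$$p_{i+1}\le(1-\alpha)p_i+O(\eta),\qquad p_0=0 .$$

Thus, at every time, the moves differ with probability $O(N\eta)$. The mean energy gains per step differ by $O(N^4\eta)$. By Fano's inequality, the output entropies per symbol differ by $o(1)$. It remains to analyze the ideal machine.

*Work.* An ideal cycle consists of $R$ run moves, an erasure, some waits, and a restart. Each symbol written by an erasure or wait matches the next input with probability $1/k$, whatever that input is. So the run and wait lengths are independent of each other, of the input, and of the noise driving $K$. The mean cycle length is $N+\kappa$.

By stationarity, the input seen from the start of any cycle has its original law. The battery can block a move only if $R>N^2$, which has probability exponentially small in $N$. Rounding costs at most $\eta$ per move. The mean energy gain per cycle is therefore at least

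$$\Big\langle\sum_{t<R}g_\lambda(\omega_t)\Big\rangle-\langle\ell(U_R)\rangle-2\Lambda-o(1)\ \ge\ J-O(\ln N).$$

By time $L$ the expected number of cycles is $L/(N+\kappa)+o(L)$. The unfinished cycle contributes an amount bounded in $L$. This proves Eq. (A1).

*Output entropy.* Condition on the sequence of move types up to time $L$. Moves other than runs have frequency $O(1/N)$. So the conditioning, and discarding those moves' outputs, changes the entropy per symbol by $O(\ln N/N)$. Runs longer than $N^2$ occupy a negligible fraction of the time.

The output of a run of length $t\le N^2$ has entropy $H_K(t)$. It depends only on that run's inputs and on fresh noise. Its mutual information with the outputs of earlier runs is therefore at most

$$I[Y_{0:t};Y_{-\infty:0}]=H[Y_{0:t}]-th_\mu=o(t).$$

This is the excess-entropy estimate of Ref. [5]. The chain rule, summed over runs, completes the proof. ∎

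## Appendix B: Derivation of Eq. (7)

Section III proved one inclusion. For the other, take a ratchet on $\Gamma$ that attains $(h',w)$ to within $\epsilon$. Label each move by $\delta=|v'|-|v|$. Let $K$ be its restriction to $|v|\le N^2$, with moves out of this ball replaced by null moves.

This transducer has $n\le e^{O(N^2)}$ states. Use the constant padding $\lambda=\eta/(3kn)$ on all moves. Then $|g_\lambda|=O(N^2)$, so the Lemma applies for large $N$.

From any joint state,

$$\sum_\omega K(\omega)\ln\frac{K(\omega)+\lambda}{K(\omega)}\le\eta ,$$

so padding lowers the mean gain by at most $\eta$ per step. The first $N^2$ steps are unaffected by the restriction. For $L\le N^2$, Eq. (9) gives

$$\begin{aligned}
\Big\langle\sum_{t<L}g_\lambda(\omega_t)\Big\rangle-H[U_L]
&\ge Q_L+\gamma\langle|v_L|\rangle-H[X_L]-L\eta\\
&\ge(w-\epsilon)L-o(L)-L\eta .
\end{aligned}$$

Average over $L=R$. The event $R>N^2$ contributes $o(1)$, and $H[U_R]\le H[U_R|R]+O(\ln N)$. Hence $J\ge(w-\epsilon)N-o(N)$. Similarly, $\langle H_K(R)\rangle/N$ is within $\epsilon+o(1)$ of $h'$. The Lemma supplies a fueled ratchet that attains $(h',w)$ to within $2\epsilon$. ∎

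The claim at the end of Sec. III follows in the same way. One applies the Lemma to the fixed finite transducer, for which $H[U_R]$ is bounded.

## Appendix C: Derivation of the Work Capacity

Write $\bar C_m=C_m(\gamma)+(\gamma+k)d/m$ and $\bar C=\inf_m\bar C_m$. We show that $\bar C$ bounds every ratchet, then that it can be approached, and finally that it equals $C(\gamma)$.

### 1. Merging and rounding

Temporarily allow distinct states of a scheme to carry the same vector. Merge all states with equal vectors, adding their weights. The defect does not increase, by the triangle inequality. The value does not decrease, by the log-sum inequality. This extends to correlated inputs the finding of Ref. [6] that memory is useless on uncorrelated ones.

Next, round every entry of every $\beta$ down to a multiple of $1/m$. (Grids of beliefs are standard in partially observed control [20].) Each vector loses at most $d/m$ in total, so the defect increases by at most $3d/m$. Each $p_\beta(y)$ can only decrease, and the decreases sum over $y$ to at most $d/m$. Since

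$$G(\omega)\ln\frac{G(\omega^\dagger)}{G(\omega)}\le G(\omega^\dagger)\qquad\text{and}\qquad\sum_\omega G(\omega^\dagger)=k ,$$

the value falls by at most $(\gamma+k)d/m$. Merging again, we conclude that

$$D\le d/m\quad\Longrightarrow\quad\Phi_\gamma(G)\le\bar C_m . \tag{C1}$$

In particular, $C(\gamma)\le\bar C$. The scheme with the single vector $\pi$ and only null moves shows that $\bar C\ge0$. The same estimates give $C_m\le\gamma+k$.

### 2. The upper bound

Let $K$ be a reciprocal transducer with countably many states and finitely many possible moves from each. Let $X_0$ be finitely supported and independent of the HMM. Write $P_t(x)$ for the row vector with entries $\Pr(X_t=x,S_t=s)$. Define

$$\rho(x)=\frac1{L+1}\sum_{t\le L}|P_t(x)|,\qquad
\rho(x)\beta_x=\frac1{L+1}\sum_{t<L}P_t(x),\qquad
G(\omega)=\rho(x)K(\omega),$$

with $\beta_x=0$ where $\rho(x)=0$. This is a scheme with possibly repeated vectors. The first sum in Eq. (10) equals $1/(L+1)$. The second telescopes in time and is at most $2/(L+1)$. So Eq. (C1) applies when $L\ge3m$.

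On every move that occurs before time $L$,

$$g(\omega)=\gamma\delta+\ln\frac{G(\omega^\dagger)}{G(\omega)}+\ln\frac{\rho(x)}{\rho(x')} .$$

The last term telescopes along a trajectory. Gibbs' inequality gives $\langle\ln\rho(X_0)\rangle\le-H[X_0]$. Also, $\rho(x)\ge\Pr(X_L=x)/(L+1)$. Therefore

$$\Big\langle\sum_{t<L}g(\omega_t)\Big\rangle\le(L+1)\bar C_m+H[X_L]-H[X_0]+\ln(L+1). \tag{C2}$$

For a ratchet on $\Gamma$, take $\delta=|v'|-|v|$. The left side is then $Q_L+\gamma\langle|v_L|\rangle$, and Eq. (9) gives $\limsup W_L/L\le\bar C$. For a finite reciprocal transducer, including any fueled ratchet, Eq. (C2) bounds the long-run mean gain by $\bar C$.

### 3. Approaching the bound

A scheme presumes that the ratchet is already correlated with the hidden state. We must create that correlation from the tape, without assuming any rate of synchronization.

*Time scales.* Put $\sigma_1=3$ and $\sigma_{j+1}=\lceil\sigma_j(\ln\sigma_j)^4\rceil$. Let

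$$\iota_j=I[S_0;Y_{\sigma_j:\sigma_{j+1}}\,|\,Y_{0:\sigma_j}].$$

The chain rule gives $\sum_j\iota_j\le\ln d$. The recursion gives $\ln\sigma_j=O(j\ln j)$, so $\sum_j1/\ln\sigma_j$ diverges. Hence $\iota_j\ln\sigma_j\to0$ along a subsequence, and all limits below are taken along it. Write

$$\sigma=\sigma_j,\qquad\sigma'=\sigma_{j+1},\qquad\iota=\iota_j,\qquad N=\lceil\sigma(\ln\sigma)^2\rceil,\qquad m=N^2 .$$

Take a scheme achieving $C_m$. It has $n\le(m+1)^d$ vectors. Let $K=G/\rho$, using null moves where $\rho=0$. Put $\lambda_0=\eta/(12kn)$ and

$$\bar G(\omega)=[\rho(\beta)+\lambda_0][K(\omega)+\lambda_0],\qquad
f(\omega)=\gamma\delta+\ln\frac{\bar G(\omega^\dagger)}{\bar G(\omega)} .$$

Then $|f|\le B$ for some $B=O(\ln N)$. Along any trajectory, the sums of $f$ and $g_{\lambda_0}$ differ by a telescoping term of size $O(\ln N)$. Since $\bar G\ge G$ and $\sum(\bar G-G)=O(\eta)$,

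$$\sum_\omega p_\beta(y)G(\omega)f(\omega)\ge C_m-O(\eta),\qquad
\sum_\omega p_\beta(y)G(\omega)\max\{f(\omega),0\}=O(1). \tag{C3}$$

*A run with a correlated start.* By the defect bound, the vector $\sum_\beta\rho(\beta)\beta$ has mass $1-O(1/m)$ and is stationary up to $O(1/m)$. By irreducibility it lies within $O(1/m)$ of $\pi$. We can therefore draw $U_0$ given $S_0\sim\pi$ so that their joint law is within $O(1/m)$ of $\rho(\beta)\beta(s)$ in $\ell^1$.

Run $K$ from $U_0$. Markov evolution contracts $\ell^1$ distance. So the law $P$ of the move at time $t$ is within $O((t+1)/m)$ of $p_\beta(y)G(\omega)$. As $\sigma'B/m\to0$, Eq. (C3) gives, uniformly for $t<\sigma'$,

$$\langle f\rangle_P\ge C_m-o(1),\qquad\langle|f|\rangle_P=O(1).$$

The second estimate uses $C_m\ge-o(1)$.

*A run with a fixed start.* Define a transducer $K^*$ that first records $\sigma$ input symbols, leaving them unchanged and using no fuel. On reading the last of them, it discards the record and jumps to a state drawn from the conditional law of $U_\sigma$ given $Y_{0:\sigma}$. This choice is arbitrary for words of probability zero. Thereafter it follows $K$.

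Compare the laws of $(Y_{0:\sigma'},U_\sigma)$ in the two runs. The relative entropy of the first with respect to the second is

$$I[U_\sigma;Y_{\sigma:\sigma'}\,|\,Y_{0:\sigma}]\le\iota .$$

The inequality holds because, in the first run, $U_\sigma$ is determined by $S_0$, $Y_{0:\sigma}$, and independent noise.

For $\sigma\le t<\sigma'$, let $P^*$ be the law of the move of $K^*$ at time $t$. Data processing and the Hellinger bound give $\sum(\sqrt P-\sqrt{P^*})^2\le\iota$. Pointwise,

$$|P-P^*|\le2\sqrt P\,\big|\sqrt P-\sqrt{P^*}\big|+\big(\sqrt P-\sqrt{P^*}\big)^2 .$$

The Cauchy–Schwarz inequality now yields

$$|\langle f\rangle_{P^*}-\langle f\rangle_P|\le2\sqrt{\iota B\langle|f|\rangle_P}+\iota B=o(1).$$

Thus $\langle f\rangle_{P^*}\ge C_m-o(1)$ throughout $\sigma\le t<\sigma'$.

*Applying the reset.* Pad $K^*$ with:

- $\eta/4$ on the recording moves and their reverses;
- $\eta/(4nk^\sigma)$ on the jumps and their reverses;
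- $\lambda_0$ on all moves among the scheme's states.

Each joint state has at most one recording move and one reversed recording move, so this is a padding. It has $|g_\lambda|=O(\sigma+\ln N)\le N^3$.

The first $\sigma$ steps cost $O(\sigma\ln N)=o(N)$. The transducer has $e^{O(\sigma)}$ states, so $H[U_R]=o(N)$. Moreover,

$$\sum_{\sigma\le t<\sigma'}\Pr(R>t)=N-o(N),\qquad B\sum_{t\ge\sigma'}\Pr(R>t)=o(N).$$

Hence $J\ge N[C_m-o(1)]$. The Lemma gives fueled ratchets with work at least $C_m-o(1)\ge\bar C-o(1)$. Section III transfers them to every regular memory of growth rate $\gamma$.

### 4. Identification and computability

For a fueled ratchet, $(X_t,S_t)$ is a finite Markov chain. Its time-averaged law converges to a stationary law $\rho(x)\beta_x(s)$. This defines a scheme of zero defect. Its value is the ratchet's work rate, since $\ln[\rho(x)/\rho(x')]$ has stationary mean zero. Merging shows that this rate is at most $C(\gamma)$. Thus $\bar C\le C(\gamma)$, which proves parts 1 and 2 of Theorem 2 and Eq. (13).

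Now suppose that the HMM is rational and $\gamma$ is computable. For upper bounds, replace $G(\omega^\dagger)$ by $G(\omega^\dagger)+\zeta$ in Eq. (11), with rational $\zeta>0$. This gives a computable continuous function on a rational polytope, so its maximum is computable. By compactness, the maxima decrease to $C_m$ as $\zeta\to0$. Enumerating $m$ and $\zeta$ in Eq. (13) gives upper bounds whose infimum is $C(\gamma)$.

For lower bounds, enumerate the finite reciprocal transducers with rational probabilities. Each has a computable long-run mean gain, which is at most $C(\gamma)$ by Eq. (C2). These gains approach $C(\gamma)$. Indeed, the Lemma's ratchets reach $(u_0,0)$ in three steps with probability at least $\alpha/2$, from any state and on any input. The coupling of Appendix A then shows that their mean gain is continuous under perturbations that preserve the set of possible moves. Rational perturbations therefore come arbitrarily close.

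Run the two enumerations until their bounds agree to the prescribed accuracy. ∎

## Appendix D: Derivation of Eq. (18)

Since $|F^{r+s}|\ge\xi(s)|F^r|$, the function $\ln\xi$ is superadditive. So the limit in Eq. (17) exists and equals $\sup_r r^{-1}\ln\xi(r)$. If $\xi(1)>1$, then $\gamma_*>0$. If $\xi(1)=1$, bounded degree gives $\xi(r)=1$ for every $r$. The last sentence of Theorem 3 thus follows from Eqs. (16) and (18).

*Upper bound.* Given $L$, choose $F$ with $|F^L|\le2\xi(L)|F|$. Uniformly for $0\le r\le L$,

$$\frac{|F^r|}{|F|}\le\frac{2\xi(L)}{\xi(L-r)}\le e^{\gamma_*r+o(L)} .$$

Start the ratchet uniformly in $F$, and label each move by its change in distance to $F$. As in Eq. (9),

$$H[X_L]-H[X_0]\le\gamma_*\langle\operatorname{dist}(v_L,F)\rangle+o(L).$$

Apply Eq. (C2) with fuel potential $\gamma_*$. The distance terms cancel. So the average of $W_L(v)$ over $F$, and hence its infimum over $v$, is at most $(L+1)\bar C_m+o(L)$. Taking the infimum over $m$ gives the bound $C(\gamma_*)$.

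*Lower bound.* We use the matching argument that links nonamenability to paradoxical decompositions [23]. Hall's theorem states that a family of finite sets has distinct representatives if every finite subfamily's union is at least as large as the subfamily.

Fix $r$, and put $q=\lfloor\xi(r)\rfloor$ and $\gamma'=(\ln q)/r$. Apply Hall's theorem to $q$ copies of every $r$-ball. Each vertex receives $q$ children within distance $r$, and no vertex has two parents.

Join each vertex to each of its children by a path of exactly $r$ steps, allowing pauses. By bounded degree, a finite control can record which path the ratchet is on and how far it has gone.

Now drive the position by a fueled ratchet of potential $\gamma'$, as in Sec. III. A forward move from an endpoint chooses uniformly among its $q$ outgoing paths. Other forward moves continue along the path, and backward moves retrace the unique incoming path. Set $\varphi=0$ at endpoints and $\varphi=\ln q-t\gamma'$ after $t$ steps of a path, for $0<t<r$. The calculation of Sec. III verifies detailed balance.

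A vertex with no parent needs a chain for backward moves. Use a flagged copy of the paths through its first child, that child's first child, and so on. Put $\varphi=\gamma's$ after $s$ steps along this chain. The first-child map is injective. So these chains never repeat a path, and chains from different parentless vertices share none.

The resulting ratchet has energy bounded below and uniformly bounded starting energies. From every vertex it reproduces the fueled ratchet's work exactly. The left side of Eq. (18) is therefore at least $C(\gamma')$. Finally, $\gamma'\to\gamma_*$ as $r\to\infty$, and Eq. (11) shows that $C$ is $1$-Lipschitz. ∎

## Appendix E: Regularity of Cayley Graphs

We include the argument of Furstenberg [17] and Lyons [16] for completeness. Represent each group element by its lexicographically first shortest word. These words are closed under taking prefixes and suffixes, and they form a spanning tree. The number $a_n$ of such words of length $n$ is submultiplicative, so $a_n\ge e^{\gamma n}$. Hence $\sum_we^{-\gamma|w|}$ diverges.

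Let $\Pi$ be a set of nonempty tree words that contains a prefix of every tree word of length $n$. Every tree word is then a concatenation of words in $\Pi$, followed by a remainder shorter than $n$. Divergence forces $\sum_{w\in\Pi}e^{-\gamma|w|}\ge1$.

By the max-flow min-cut theorem, there is a unit flow from the root to level $n$ with $\theta(w)\le e^{-\gamma|w|}$. Take a pointwise subsequential limit as $n\to\infty$ and discard the vertices of zero flow. This gives Eq. (5). ∎
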